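# Box constrained ℓ₁ optimization with i.i.d. system matrices – how much the entry law can help

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic determined the exact performance of the binary and the box $\ell_1$ for Gaussian system matrices. We ask how much is gained by drawing the i.i.d. entries from another law, which may depend on the dimensions and need not have any moments.

Consider first a fixed vector in $[0,1]^n$ with $s$ nonzero components, where $s$ and $n/s$ both tend to infinity. We show that the smallest number of equations, over all laws, is $(1+o(1))\,s\log(n/s)/\kappa_*$. The constant $\kappa_*$ is the value of an extremal problem for compound Poisson laws on the line, and $7/6<\kappa_*\le 3/2$. The best laws therefore improve on the Gaussian one by a factor larger than $7/3$ and at most $3$. Among symmetric laws the Gaussian one is optimal to leading order.

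We then turn to the linear regime, with positive proportions of zeros and of nonzeros. A skewed law strictly beats the Gaussian phase transition whenever the proportion of zeros exceeds that of ones. No law does so when these two proportions are equal.

**Index Terms: Box-constrained $\ell_1$; linear systems; phase transitions; lower bounds; non-Gaussian matrices.**

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $\tilde x\in[0,1]^n$, and $y=A\tilde x$. When the system is under-determined and many components of $\tilde x$ sit at the ends of the interval, a standard way to look for $\tilde x$ is the linear program
$$\min\ \|x\|_1\quad\text{subject to}\quad Ax=y,\quad x\in[0,1]^n. \tag{1}$$
Suppose that $\tilde x$ has $n_0$ zeros, $n_1$ ones, and $n_f$ components in $(0,1)$. Let $S$ be its support and $s=n_1+n_f$. In the terminology of [1], (1) is the *binary* $\ell_1$ when $n_f=0$ and $n_1=k$. It is the *box* $\ell_1$ when $n_f=k$ and $n_1=(1-\mu)(n-k)$, with $\mu\in[\frac12,1)$.

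We say that (1) succeeds if $\tilde x$ is its only solution. Let $K_i$ be $[0,\infty)$, $(-\infty,0]$, or $\mathbb R$ according as $\tilde x_i$ is zero, one, or neither, and let $K=\prod_iK_i$. Success is equivalent to
$$\mathcal C\cap\ker A=\{0\},\qquad \mathcal C=\{w\in K:\mathbf 1^Tw\le0\}. \tag{2}$$
Throughout, $\tilde x$ is fixed and the entries of $A$ are i.i.d. with a law $F$. We write $p_{cor}$ for the probability of success and $p_{err}=1-p_{cor}$.

The Gaussian case is well understood. Stojnic found the phase transition (PT) of the binary $\ell_1$ in [3], that of the box $\ell_1$ in [2], and finite dimensional formulas for $p_{err}$ in [1]; see also [5, 6]. For very sparse vectors the threshold is $(2+o(1))s\log(n/s)$ [4, 5]. Gaussian PTs persist for large classes of laws under moment and regularity assumptions [7, 8].

Less is known about what can be gained outside those classes. Flinth and Keiper [9] studied the effect of a nonzero mean on binary recovery. The closest precedent for our constructions is the work of Li, Zhang and Zhang [10]. Using maximally skewed stable entries and a decoder different from (1), they approximate nonnegative vectors from about $s\log n$ equations. Any lower bound of order $s\log(n/s)$ has to use the randomness of $A$, because $2s+1$ Vandermonde rows always suffice [13].

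In this paper we optimize over all $F$ and prove the following.

- When $s$ and $n/s$ are large, no law succeeds with $(1-\epsilon)s\log(n/s)/\kappa_*$ equations, and no symmetric law succeeds with $(2-\epsilon)s\log(n/s)$, except with probability $e^{-s}$ (Theorem 2).
- In the same range, a law depending on $s$ succeeds with high probability with $(1+\epsilon)s\log(n/s)/\kappa_*$ equations (Theorem 3).
- Let $k/n\to\beta\in(0,1)$. A law depending on $m$ strictly improves the binary PT curve at every $\beta<\frac12$, and the box PT curve at every $\beta$ and every $\mu>\frac12$ (Theorem 4). At $\beta=\frac12$, respectively $\mu=\frac12$, no law does (Theorem 5).

The constant $\kappa_*$ is a supremum of expected Cramér transforms. For a fixed law, such expectations govern the volume thresholds of random polytopes [11, 12]. The main difficulty in Theorem 2 is uniformity over laws, since Chernoff's bound can be far from tight. Theorem 4 combines Lindeberg's replacement method, leave-one-out bounds, and an Edgeworth expansion.

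Section 2 treats the sparse regime and Section 3 the linear one. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes constants that may change from line to line.

## 2 Sparse regime

We first recall a comparison theorem that serves both sections. Its first part is due to Gordon [14]. The second goes back to Stojnic [15], and we use the form in [16, Theorem II.1 and (21)]. Below, $G,g,h$ are independent and have i.i.d. standard normal entries.

**Theorem 1** ([14, 16]). *Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be compact and let $\psi$ be continuous. Set*
$$\mathsf P=\min_{w\in U}\max_{\lambda\in V}\ \lambda^TGw+\psi(w,\lambda),\qquad \mathsf P'=\min_{w\in U}\max_{\lambda\in V}\ \|w\|g^T\lambda-\|\lambda\|h^Tw+\psi(w,\lambda).$$
*Then $P(\mathsf P<c)\le2P(\mathsf P'\le c)$ for all $c$. If $U,V$ are convex and $\psi$ is convex-concave, then also $P(\mathsf P>c)\le2P(\mathsf P'\ge c)$.*

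Suppose that $A=X+\gamma G$, with $\gamma>0$ and $X$ independent of $G,g,h$. Take $V$ to be the unit ball and let $c\downarrow0$. By (2), for any $R>0$,
$$p_{err}\le2P\Big(\min_{w\in\mathcal C,\ \|w\|=R}\ \|Xw+\gamma Rg\|-\gamma h^Tw\le0\Big). \tag{3}$$

### 2.1 The constant $\kappa_*$

For a random variable $Y$ with all exponential moments, set
$$\Lambda_Y(\theta)=\log Ee^{\theta Y},\qquad I_Y(y)=\sup_\theta(\theta y-\Lambda_Y(\theta)),\qquad\kappa(Y)=EI_Y(Y).$$
Shifting $Y$ does not change $\kappa(Y)$. Chernoff's bound gives
$$P(I_Y(Y)\ge t,\ Y\ge EY)\le e^{-t},\qquad P(I_Y(Y)\ge t,\ Y\le EY)\le e^{-t}, \tag{4}$$
so $\kappa(Y)\le2$ always. Define
$$\kappa_*=\sup\{\kappa(Y):\ Y\text{ compound Poisson with bounded jumps}\}. \tag{5}$$

#### 2.1.1 Bounding $\kappa_*$

Let $Y$ be as in (5), shifted and scaled to have mean zero and variance one. The function $\Lambda_Y''$ is convex and equals $1$ at zero. It is therefore at least $1$ on one half-line, and on that half-line $I_Y(y)\le y^2/2$. This side contributes at most $1/2$ to $\kappa(Y)$. By (4), the other side contributes at most $1$. Hence $\kappa_*\le3/2$. If $Y$ is symmetric, the quadratic bound holds on both sides and $\kappa(Y)\le1/2$.

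For a lower bound take $Y=\sum_{i=0}^M\varepsilon^iN_i$, where the $N_i$ are independent Poisson variables with $EN_0=1/5$ and $EN_i=\tau$ for $i\ge1$. Let $\varepsilon\downarrow0$.

- On $\{N_0\ge1\}$, the choice $\theta=\log(5N_0)$ gives $\liminf I_Y(Y)\ge N_0\log(5N_0)-N_0+1/5$.
- On $\{N_0=\dots=N_i=0\}$, the choice $\theta=-\varepsilon^{-i-1/2}$ gives $\liminf I_Y(Y)\ge1/5+i\tau$.

Fatou's lemma yields $\kappa_*\ge E[N_0\log(5N_0)]+e^{-1/5}\tau\sum_{i=1}^Me^{-i\tau}$. Let $M\to\infty$ and then $\tau\to0$. Keeping the terms $N_0=2,3$ of $E[N_0\log N_0]$, we obtain
$$\frac32\ \ge\ \kappa_*\ \ge\ \frac{\log5}5+e^{-1/5}\Big(1+\frac{\log2}{25}+\frac{\log3}{250}\Big)>1.1669>\frac76. \tag{6}$$

#### 2.1.2 Passing from i.i.d. sums to compound Poisson laws

Fix $\eta\in(0,1/6)$. Let $\xi$ have a positive density on a compact interval, and let $\Sigma_r=\xi_1+\dots+\xi_r$ be a sum of independent copies. We show that for $s\ge s_0(\eta)$, whatever the law of $\xi$,
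$$\text{some integer }r\in[(1-3\eta)s,(1-\eta)s]\text{ has }\kappa(\Sigma_r)\le\kappa_*+\eta. \tag{7}$$
For symmetric $\xi$ the same holds with $1/2$ in place of $\kappa_*$. The argument uses the classical device of centering at a truncated mean.

Choose $T$ with $2e^{-T}\le\eta/2$. Write $\Lambda=\Lambda_\xi$ and set
$$\phi(q)=q\log q-q+1\ge0,\qquad q_\theta(x)=e^{\theta x-\Lambda(\theta)}.$$
Let $\Theta$ be the compact interval on which $E\phi(q_\theta(\xi))=\theta\Lambda'(\theta)-\Lambda(\theta)\le2T/s$. For $r\ge s/2$,
$$\max_{\theta\in\Theta}(\theta y-r\Lambda(\theta))\ge\min(I_{\Sigma_r}(y),T). \tag{8}$$
Indeed, if the unconstrained supremum is not attained in $\Theta$, then one endpoint of $\Theta$ satisfies $\theta y\ge r\theta\Lambda'(\theta)$.

Let $J$ be the interval that leaves probability $10T/s$ in each tail of $\xi$. Outside $[1/4,4]$ we have $\phi>2/5$, so $P(q_\theta(\xi)\notin[1/4,4])\le5T/s$ for $\theta\in\Theta$. Since $q_\theta$ is monotone, it takes values in $[1/4,4]$ on $J$.

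Put $c=E[\xi\mid\xi\in J]$. We have $|\log q-(q-1)|\le C\phi(q)$ on $[1/4,4]$, and $|q-1|\le\phi(q)+2$ for all $q\ge0$. Together with $Eq_\theta(\xi)=1$, these give
$$b(\theta):=\Lambda(\theta)-\theta c=-E[\log q_\theta(\xi)\mid\xi\in J]=O(T/s),\qquad\theta\in\Theta,$$
with an absolute implied constant.

Now let $N$ be an independent Poisson variable with mean $t=(1-2\eta)s$, and let $Y=\Sigma_N-Nc$. This is compound Poisson with bounded jumps, and it is symmetric if $\xi$ is. Moreover,
$$\theta Y-\Lambda_Y(\theta)=\theta\Sigma_N-N\Lambda(\theta)+(N-t)b-t(e^b-1-b).$$
Summing over the integers $r$ in the range of (7), and using (4) and (8), we get
$$\kappa(Y)\ge\sum_rP(N=r)\big(\kappa(\Sigma_r)-2e^{-T}\big)-O_T(s^{-1/2}).$$
The probability that $N$ lies in this range tends to one. This proves (7) and its symmetric version.

### 2.2 A lower bound for every law

Let $\kappa=\kappa_*$, or $\kappa=1/2$ if $F$ is symmetric about some point. Put $L=\log(n/s)$, fix $\epsilon\in(0,1/4]$, and let $\eta=\epsilon/10$. Additional rows can only help, so we take $m=\lfloor(1-\epsilon)sL/\kappa\rfloor$. Then $sL/4\le m\le2sL$. Below, $s$ and $L$ are large in terms of $\epsilon$ alone.

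#### 2.2.1 Separating the columns

Suppose that the convex hull of the columns in $S$ meets that of the other columns. The difference of the two convex combinations is then a nonzero vector of $\mathcal C\cap\ker A$. So success implies that the two sets of columns are strictly separated, and we bound the probability of this event.

Strict separation is an open condition on $A$. By Fatou's lemma it suffices to treat $F*N(0,\delta)$ for every $\delta>0$. We may thus assume that $F$ has a bounded positive density on $\mathbb R$. Under separation there is a half-space $H=\{x:\lambda^Tx\ge\tau\}$, with all $\lambda_j\ne0$, that contains exactly the columns in $S$.

We use the $\varepsilon$-net theorem [17]. It states that $N\ge\max(8/u,m+1)$ i.i.d. points in $\mathbb R^m$ miss some half-space of measure greater than $u$ with probability at most
$$2\Big(\frac{2eN}{m+1}\Big)^{m+1}2^{-uN/2}.$$
For $N=n-s$ and $u=L^3e^{-L}$ this is at most $2e^{3sL^2}2^{-sL^3/4}\le e^{-2s}$. Outside this event,
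$$F^m(H)\le L^3e^{-L}, \tag{9}$$
where $F^m$ is the law of a column.

#### 2.2.2 Tilting towards a small half-space

This step is deterministic and applies to any such $H$ satisfying (9). Put $B=7\log L$. For each $\theta$ there is a unique $c(\theta)$, continuous in $\theta$, for which the clipped exponential
$$\bar q_\theta(x)=\min(e^{\theta x-c(\theta)},e^B)$$
has $F$-integral one. The function $D(\theta)=\int\phi(\bar q_\theta)\,dF=\int\bar q_\theta\log\bar q_\theta\,dF$ is continuous, and $D(0)=0$.

For each $\delta>0$, the set $\{\delta<\bar q_\theta<e^B\}$ is an interval of length $O(1/|\theta|)$. Hence $D(\theta)\to B$ as $|\theta|\to\infty$. Since $mB>L$, there is $t>0$ such that the numbers $\theta_j=t\lambda_j$ satisfy
$$\sum_jD(\theta_j)=D_*:=L-L^{2/3}.$$
Let $p_j$ be the $F$-measure of the half-line on which $\bar q_{\theta_j}$ is clipped. Since $\phi(e^B)\ge e^B$,
$$\sum_jp_j\le L^{-6}. \tag{10}$$

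Set $\ell(x)=\sum_j\log\bar q_{\theta_j}(x_j)$. Under the product measure $e^\ell dF^m$, the mean of $\ell$ is $D_*$. The inequality $y-1+e^{-y}\ge y^2/(2+y_+)$ gives $q\log^2q\le(B+2)\phi(q)$ for $q\le e^B$. The variance of $\ell$ is therefore at most $(B+2)L$. With $\Delta=\sqrt{2(B+2)L}$, Chebyshev's inequality gives
$$F^m(\ell\ge D_*-\Delta)\ge\tfrac12e^{-D_*-\Delta}>L^3e^{-L}.$$

Removing the clipping only increases $\ell$. Thus the half-space $\{\sum_j(\theta_jx_j-c(\theta_j))\ge D_*-\Delta\}$ has larger measure than $H$. It has the same normal direction, so it contains $H$. In particular,
$$\sum_j(\theta_jx_j-c(\theta_j))\ge L-2L^{2/3}\qquad\text{for all }x\in H. \tag{11}$$

#### 2.2.3 Counting the truncations

Let $b_j=\lfloor sL^3p_j\rfloor$. By (10), $\sum_jb_j\le s/L^3$. The number of nonnegative integer vectors $\mathbf b$ with this property is at most $z^{-s/L^3}(1-z)^{-m}$ for any $z\in(0,1)$. Taking $z=L^{-2}$ bounds it by $e^s$.

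Let $J_b$ be the interval that leaves $F$-mass $(b+1)/(sL^3)$ in each tail. Let $\Lambda_b$ be the logarithmic moment generating function of $F(\cdot\mid J_b)$. The box $Q_{\mathbf b}=\prod_jJ_{b_j}$ has measure at least $1-5/L^2$.

There is no clipping on $J_{b_j}$, so $\Lambda_{b_j}(\theta_j)\le c(\theta_j)-\log F(J_{b_j})$. From (11),
$$\sum_j(\theta_jx_j-\Lambda_{b_j}(\theta_j))\ge L-3L^{2/3}\qquad\text{for all }x\in H. \tag{12}$$

Take $r$ from (7), applied to $F(\cdot\mid J_0)$. Let $I_b$ be the Cramér transform of a sum of $r$ independent variables with law $F(\cdot\mid J_b)$. By (12), separation and (9) imply that one of the following occurs for some $\mathbf b$.

(i) More than $\eta s$ of the columns in $S$ lie outside $Q_{\mathbf b}$.

(ii) Some $S'\subset S$ with $|S'|=r$ has all its columns in $Q_{\mathbf b}$, and
$$\sum_jI_{b_j}\Big(\sum_{i\in S'}A_{ji}\Big)\ge r(L-3L^{2/3})\ge(1-4\eta)sL.$$

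Neither event refers to $H$. For fixed $\mathbf b$, the probability of (i) is at most $2^s(5/L^2)^{\eta s}$.

For (ii), fix $\mathbf b$ and $S'$, and condition on the columns of $S'$ lying in $Q_{\mathbf b}$. The $m$ summands are then independent and have exponential tails by (4). Those with $b_j=0$ have mean at most $\kappa+\eta$. There are at most $s/L^3$ others, each with mean at most $2$. The total mean is thus at most $(1-7\eta)sL$. Bernstein's inequality bounds the conditional probability by $e^{-c_0\eta^2sL}$, with $c_0>0$ absolute.

Altogether, the probability of separation is at most
$$e^{-2s}+(2e)^s\big((5/L^2)^{\eta s}+e^{-c_0\eta^2sL}\big)\le e^{-s}.$$
We have proved the following.

**Theorem 2** (Lower bound for all i.i.d. matrices). *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds whenever $s\ge C_\epsilon$ and $n/s\ge C_\epsilon$. For every law $F$ on $\mathbb R$,*
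$$m\le\frac{1-\epsilon}{\kappa_*}\,s\log\frac ns\quad\Longrightarrow\quad p_{cor}\le e^{-s}.$$
*If $F$ is symmetric about some point, the conclusion holds for all $m\le2(1-\epsilon)s\log(n/s)$.*

The theorem is not specific to the objective in (1). Without separation there is a nonzero null vector $w$ that is a nonnegative combination of the vectors $e_j-e_i$ with $i\in S$ and $j\notin S$. For small $t>0$, the point $\tilde x+tw$ then lies in the convex hull of the permutations of $\tilde x$. So the bound holds for every permutation-invariant convex objective.

### 2.3 Laws that attain the bound

Fix $\epsilon>0$. Take a variable $Y_0$ from (5), centered, with $\kappa(Y_0)>\kappa_*/(1+\epsilon)$. Let $\vartheta(y)$ maximize $\theta y-\Lambda_{Y_0}(\theta)$ over $|\theta|\le\theta_0$. This function is bounded, continuous, nondecreasing, and nonconstant. With $Z$ an independent standard normal, put
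$$Y=Y_0+\sigma Z,\qquad a=E[Y\vartheta(Y)],\qquad b=\sigma E[Z\vartheta(Y)]>0,\qquad\bar\Lambda=E\Lambda_Y(\vartheta(Y))\ge0.$$
Choose $\theta_0$ large and then $\sigma>0$ small. By monotone and dominated convergence, there is $\eta\in(0,b)$ with
$$a-\bar\Lambda-2\eta\ge\kappa_*/(1+\epsilon). \tag{13}$$

Our matrix is $A=X+\sigma s^{-1/2}G$. The entries of $X$ are i.i.d. centered compound Poisson variables with logarithmic moment generating function $\Lambda_{Y_0}/s$. Assume $\rho:=m/s\ge(1+\epsilon)L/\kappa_*$, and set
$$\lambda_j=\vartheta\Big(\sum_{i\in S}X_{ji}+\sigma g_j\Big),\qquad z=X^T\lambda+\sigma s^{-1/2}\|\lambda\|h,\qquad\tau=\rho(a-\eta)>0.$$
We apply (3) with $R=1$ and with $-g$ in place of $g$. By Cauchy–Schwarz, it suffices to show that $z^Tw<\sigma s^{-1/2}g^T\lambda$ for all unit vectors $w\in\mathcal C$. For such $w$,
$$z^Tw\le(z-\tau\mathbf 1)^Tw\le\sqrt s\,\rho(b-\eta)+\|z_S-\rho(a-b)\mathbf 1\|+\|(z_{S^c}-\tau\mathbf 1)_+\|. \tag{14}$$
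Each of the following estimates fails with probability at most $C/s$, by Chebyshev's inequality. The constants depend only on $\epsilon$.

First, $\sigma s^{-1/2}g^T\lambda\ge\sqrt s\,\rho(b-\eta/2)$ and $\sum_j\Lambda_Y(\lambda_j)\le m(\bar\Lambda+\eta)$.

Second, given such a $\lambda$, the $z_i$ with $i\notin S$ are independent. By (13),
$$\sum_{i\notin S}Ee^{z_i-\tau}\le ne^{-\rho(a-\bar\Lambda-2\eta)}\le s.$$
Since $x_+^2\le e^x$ and $x_+^4\le5e^x$, the square of the last norm in (14) has mean at most $s$ and variance at most $5s$. That norm is therefore at most $\sqrt{2s}$.

Third, $z_S-\rho(a-b)\mathbf 1=\sum_j\xi_j+\sigma s^{-1/2}\|\lambda\|h_S$, where $\xi_j$ is the centered version of $\lambda_j(X_{ji})_{i\in S}$. The Gaussian term has norm at most $C\sqrt m$. The $\xi_j$ are i.i.d., with covariance at most $(C/s)I$ and $E\|\xi_j\|^4\le C$. So $\|\sum_j\xi_j\|^2$ has mean at most $Cm$ and variance at most $Cm+Cm^2/s$. The middle norm in (14) is therefore at most $C\sqrt m$.

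The two norms add up to at most $C\sqrt{s\rho}$. This is less than $\sqrt s\,\rho\eta/2$ once $\rho$ is large, which gives the following theorem.

**Theorem 3** (The constant $\kappa_*$ is sharp). *For every $\epsilon>0$ there are $C_\epsilon$ and laws $F_{s,\epsilon}$ such that, whenever $s\ge C_\epsilon$ and $n/s\ge C_\epsilon$, matrices with i.i.d. entries from $F_{s,\epsilon}$ satisfy*
$$m\ge\frac{1+\epsilon}{\kappa_*}\,s\log\frac ns\quad\Longrightarrow\quad p_{err}\le\frac{C_\epsilon}s.$$
*Moreover, $2/3\le1/\kappa_*<6/7$.*

## 3 Linear regime

Now let $n_0/n\to\pi_0$ and $n_1/n\to\pi_1$. Let $\Pi$ be the projection onto $[0,\infty)$, $(-\infty,0]$, or $\mathbb R$, chosen with probabilities $\pi_0$, $\pi_1$, and $1-\pi_0-\pi_1$. Let $Z$ be an independent standard normal. The Gaussian PT of [2, 3] is located at
$$\alpha_w=\min_{\nu\ge0}E\,\Pi(Z-\nu)^2. \tag{15}$$

Until Section 3.4 we assume $\pi_1<\pi_0<1$. The convex function in (15) then has negative slope at zero and tends to infinity. Its minimizer, from now on denoted by $\nu$, is therefore positive. For $W=\Pi(Z-\nu)$, stationarity and the identity $W^2=W(Z-\nu)$ give
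$$EW=0,\qquad EW^2=E[WZ]=\alpha_w. \tag{16}$$

Fix $v\in(0,1)$ and $c>0$, and put $\sigma=\sqrt{1-v}$. For a large constant $d$, let $u=\sqrt{v/d}$ and let the $B_{ji}$ be i.i.d. Bernoulli$(d/m)$. We study
$$A=X+\frac\sigma{\sqrt m}G,\qquad X_{ji}=u\Big(B_{ji}-\frac dm\Big),\qquad\frac mn\to\alpha_w\Big(1-\frac cd\Big). \tag{17}$$

We always let $n\to\infty$ first and $d\to\infty$ second. The symbol $o_n(\cdot)$ refers to the first limit and $o(\cdot)$ to the iterated one, in probability for random quantities. Constants do not depend on $n$ or $d$ unless stated.

### 3.1 An auxiliary program

For a matrix $M$ and $a>0$, define
$$\Phi(M,a)=\min_{w\in K}\ \frac{\|Mw+\sigma g\|^2}{2a}+\frac{\sigma^2}2\|w\|^2-(\sigma h-\nu\mathbf 1)^Tw,\qquad\Psi(M,a)=\frac{\Phi(M,a)}m+\frac{a-\sigma^2}2.$$
The function $\Psi$ is convex in $a$. Apply (3) with $R=\sqrt m$, and use $\sqrt m\|y\|=\inf_{a>0}(\|y\|^2/2a+am/2)$. This gives
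$$p_{err}\le2P\big(\inf_{a>0}\Psi(X,a)\le0\big). \tag{18}$$

We compare $X$ with a matrix $M_G$ of i.i.d. $N(0,v/m)$ entries. A *hybrid* is a matrix with independent rows, each distributed as a row of $X$ or of $M_G$. All estimates below are uniform over hybrids and over $a$ in
$$\mathcal I=[\sigma^2-d^{-1/4},\ \sigma^2+d^{-1/4}].$$

We also need a perturbed program. Write $h=\sqrt{1-\omega^2}\,h'+\omega h''$, with $\omega\in(0,1]$ and $h',h''$ independent standard normal vectors. Put $\varsigma=\sigma\omega$. Let $\Phi_\delta$ be $\Phi$ with $\delta\sum_if(w_i,h_i')$ added to the objective. Here $f$ is smooth and compactly supported, and $|\delta|$ is small enough to keep the objective $\sigma^2/2$-strongly convex. Constants may depend on $f$ and $\omega$.

Let $w$ be the minimizer and $\lambda=(Mw+\sigma g)/a$. Comparison with $w=0$ gives, for any $M$,
$$\|w\|^2+\|\lambda\|^2\le C(n+\|g\|^2+\|h\|^2). \tag{19}$$

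#### 3.1.1 Moments and concentration

Consider a program with one row removed, and write its minimizer as $w(h'')$. Put back the row $x$, with its component $g_0$ of $g$. Write the new square as $\max_l\{l(x^Tw+\sigma g_0)-al^2/2\}$ and exchange min and max. The value increases by $\Delta=\max_l\int_0^lY$, where
$$Y(l)=x^Tw(h''-lx/\varsigma)+\sigma g_0-al.$$
The maximizing $l$ is the new component of $\lambda$. The function $Y(l)+al$ is nonincreasing, being the derivative of a concave function. Hence
$$\Delta=\int_{\mathbb R}(\operatorname{sgn}(l)Y(l))_+\,dl,\qquad(\operatorname{sgn}(l)Y(l))_+\le(|Y(0)|-a|l|)_+. \tag{20}$$
In particular $0\le\Delta\le Y(0)^2/a$, and the new component of $\lambda$ has absolute value at most $|Y(0)|/a$.

Similarly, let $\lambda^{(i)}$ belong to the program with column $i$ removed. After minimizing over the other coordinates, the objective is strongly convex in $w_i$. Its slope at zero is bounded in absolute value by $|M_{\cdot i}^T\lambda^{(i)}|+|h_i|+C$. Thus $|w_i|$ is at most a constant times this quantity. Removing the column changes the value by at most a constant times its square.

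For a row or column $x$ of a hybrid, a fixed vector $y$, and $r\ge4$, Rosenthal's inequality gives
$$E|x^Ty|^r\le C_r\big[(\|y\|^2/m)^{r/2}+d^{1-r/2}\|y\|_r^r/m\big].$$
Let $P_r$ be the largest value of $n^{-1}E(\|w\|_r^r+\|\lambda\|_r^r)$ over all submatrices of hybrids. It is finite by (19). The two removal bounds and (19) give $P_r\le C_r+C_rd^{1-r/2}P_r$. So for $d\ge d_0(r)$,
$$P_r\le C_r,\qquad E|Y(0)|^r\le C_r,\qquad\operatorname{Var}\Phi_\delta\le Cn. \tag{21}$$
The last bound is the Efron–Stein inequality, applied to the rows of $(M,g)$ and the pairs $(h_i',h_i'')$.

#### 3.1.2 Computing the Gaussian value

By (19), with probability tending to one we may restrict $w$ and $\lambda$ to balls of radius $C\sqrt n$. Apply Theorem 1 given $g,h',h''$. It compares $\Phi_\delta(M_G,a)$ with the min-max of
$$\lambda^T\Big(\sigma g+\sqrt{\tfrac vm}\|w\|\bar g\Big)-\frac a2\|\lambda\|^2+\frac{\sigma^2}2\|w\|^2-\Big(\sigma h+\sqrt{\tfrac vm}\|\lambda\|\bar h-\nu\mathbf 1\Big)^Tw+\delta\sum_if(w_i,h_i'), \tag{22}$$
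where $\bar g,\bar h$ are fresh standard normal vectors. Let $W^t$ be the projection of $\sigma h+t\sqrt v\,\bar h-\nu\mathbf 1$ onto $K$. By (16) and (17), for $t$ near $1$,
$$\|W^t\|/\sqrt m=1+\frac c{2d}+v(t-1)+O((t-1)^2+d^{-2})+o_n(1).$$

Choose $\lambda$ of norm $t\sqrt m$ in the direction of $\sigma g+\sqrt v\,\bar g$. Then (22) is at least
$$m\Big(t\sigma^2-\frac{at^2}2\Big)+tv\sqrt m\|w\|+\frac{\sigma^2}2\|w\|^2-w^TW^t+\delta\sum_if(w_i,h_i')-o_n(m). \tag{23}$$
For $\delta=0$, the terms in $w$ add up to at least $-(\|W^t\|-tv\sqrt m)^2/2\sigma^2$. Therefore
$$\Psi(M_G,a)\ge-\frac c{2d}-(a-\sigma^2)(t-1)-C(t-1)^2-Cd^{-2}-o_n(1).$$
Take $t-1=-(a-\sigma^2)/2C$. For an upper bound, insert $w=W^1$ in (22). By (16), the maximum over $\lambda$ is at most $m[\max_t(\sigma^2t-at^2/2)-\sigma^2/2+O(1/d)+o_n(1)]$. Thus, for some $c_1>0$ and up to $o_n(1)$,
$$-\frac c{2d}+c_1(a-\sigma^2)^2-\frac C{d^2}\ \le\ \Psi(M_G,a)\ \le\ \frac{(a-\sigma^2)^2}{2a}+\frac Cd. \tag{24}$$

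For $t=1$, the part of (23) without $f$ is at least $\frac{\sigma^2}2\|w-W^1\|^2-o(m)$. Let $\bar f$ be the limit of $n^{-1}\sum_if(W_i^1,h_i')$. Since $f$ is Lipschitz, and by (24),
$$\Phi_\delta(M_G,a)\ge n(\delta\bar f-C\delta^2-o(1)),\qquad\Phi(M_G,a)\le o(n). \tag{25}$$

### 3.2 Replacing one row

We compare $E\Delta$ in (20) for the two kinds of rows. By (21) with $r=50$, the range $|l|>l_0:=d^{1/40}$ contributes $o(1/d)$.

For $|l|\le l_0$, set $\chi_l(y)=E(\operatorname{sgn}(l)(y+\sigma g_0-al))_+$. Its derivatives of each positive order are bounded uniformly in $l$. Write $w=w(h'')$, which is independent of $x$. Shifting the Gaussian vector $h''$ gives the exact identity
$$E(\operatorname{sgn}(l)Y(l))_+=E[\chi_l(x^Tw)\,\mathcal L],\qquad\mathcal L=\exp\Big(-\frac{l\,x^Th''}\varsigma-\frac{l^2\|x\|^2}{2\varsigma^2}\Big). \tag{26}$$
With $H_q$ the probabilists' Hermite polynomials, define
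$$T_{pq}=\frac1{m\varsigma^q}\sum_iw_i^pH_q(h_i''),\qquad\gamma_i=\exp\Big(-\frac{luh_i''}\varsigma-\frac{l^2u^2}{2\varsigma^2}\Big)=\sum_{q\ge0}\frac{(-lu/\varsigma)^q}{q!}H_q(h_i'').$$

#### 3.2.1 The limit in $n$

In this step the implied constants may depend on $d$. Let $\mathcal Z=E_x\mathcal L$, and let $x'$ be an independent copy of $x$. Then $E\mathcal Z=1$ and
$$E\mathcal Z^2=Ee^{l^2x^Tx'/\varsigma^2}=(1+O(m^{-2}))^n=1+o_n(1).$$
Under the tilt $\mathcal L/\mathcal Z$, the entries of $x$ remain independent.

- For a Gaussian row they are normal, with means $-vlh_i''/(m\varsigma)$ and variance $v/m$, up to factors $1+O(1/m)$.
- For a row of $X$, the $i$-th Bernoulli variable has mean $d\gamma_i/m+O(m^{-2}(1+\gamma_i)^2)$. It can be coupled to a Poisson variable $N_i$ of mean $d\gamma_i/m$ with expected error $O(m^{-2}(1+\gamma_i)^2)$.

In both cases the tilted expectation of $\chi_l(x^Tw)$ is bounded in $L^2$, by (21). So the factor $\mathcal Z$ can be dropped at a cost $o_n(1)$. Since $\chi_l$ is Lipschitz, (26) equals $E\chi_l(\zeta_0)+o_n(1)$ for a Gaussian row and $E\chi_l(\zeta_1)+o_n(1)$ for a row of $X$. Here, given $(w,h'')$,
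$$\zeta_0\sim N(-vlT_{11},\,vT_{20}),\qquad\zeta_1=u\sum_iw_i(N_i-d/m).$$

#### 3.2.2 The expansion in $d$

Both of these laws are infinitely divisible. With $\partial=d/dy$, their generators are
$$\mathcal A_0=v\big(\tfrac12T_{20}\partial^2-lT_{11}\partial\big),\qquad\mathcal A_1\chi(y)=\frac v{mu^2}\sum_i\big[\gamma_i(\chi(y+uw_i)-\chi(y))-uw_i\chi'(y)\big].$$
Since $|lu|\le1$, Taylor's formula in $u$ gives
$$\mathcal B:=\mathcal A_1-\mathcal A_0=u\mathcal B_1+u^2\mathcal B_2+u^3\mathcal R,\qquad\mathcal B_j=v\sum_{p\ge1,\ p+q=j+2}\frac{(-l)^q}{p!\,q!}T_{pq}\partial^p.$$
Each of $\mathcal B_1,\mathcal B_2,\mathcal R$ commutes with $\partial$. Each maps $\chi$ to a function bounded by $\Xi(1+|l|)^5\max_{1\le p\le5}\|\chi^{(p)}\|_\infty$, where
$$\Xi=\frac Cn\sum_i(1+|w_i|)^5e^{C|h_i''|}.$$
By (21), $E\Xi^3\le C$.

Let $\zeta_t$ have the infinitely divisible law generated by $(1-t)\mathcal A_0+t\mathcal A_1$. The $j$-th derivative of $E\chi_l(\zeta_t)$ in $t$ is $E\mathcal B^j\chi_l(\zeta_t)$. Taylor's formula in $t$ gives
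$$E\chi_l(\zeta_1)-E\chi_l(\zeta_0)=E\big[(u\mathcal B_1+u^2(\mathcal B_2+\tfrac12\mathcal B_1^2))\chi_l(\zeta_0)\big]+O(u^3(1+|l|)^{15}).$$
The remainder integrates over $|l|\le l_0$ to $O(d^{-11/10})$.

Put $R=a+vT_{11}$, $Q=\sigma^2+vT_{20}$, and $\tilde l=Rl/\sqrt Q$. Let $\varphi$ be the standard normal density. Given $(w,h'')$,
$$E\chi_l'(\zeta_0)=\operatorname{sgn}(l)P\Big(Z>\frac{R|l|}{\sqrt Q}\Big),\qquad E\chi_l^{(p)}(\zeta_0)=Q^{-\frac{p-1}2}H_{p-2}(\tilde l)\varphi(\tilde l)\quad(p\ge2). \tag{27}$$
The $p$-th expression has parity $(-1)^p$ in $l$, so the $\mathcal B_1$ term integrates to zero. Replacing a Gaussian row by a row of $X$ therefore changes $E\Phi_\delta$ by
$$\frac vd\,E\Gamma+o(1/d),\qquad\Gamma=\int_{-l_0}^{l_0}E\big[(\mathcal B_2+\tfrac12\mathcal B_1^2)\chi_l(\zeta_0)\,\big|\,w,h''\big]\,dl. \tag{28}$$

### 3.3 The shift of the phase transition

#### 3.3.1 Computing $T_{pq}$

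The crude bound $E|\Gamma|\le Cl_0^5$ already shows that the change in (28) is $o(1)$. Together with (21), this extends (25) to every hybrid, with or without one row removed.

Let $w$ be the minimizer of such a program at $\delta=0$. Then $\delta\sum_if(w_i,h_i')\ge\Phi_\delta-\Phi$. Using both signs of $\delta$ and letting $\delta\to0$, we get
$$n^{-1}\sum_if(w_i,h_i')=\bar f+o(1).$$
This holds for every $f$ and $\omega$, and $E\|h-h'\|^2\le2\omega^2n$. Letting $\omega\to0$ shows that the empirical law of $(w_i,h_i)$ has the same limit as that of $(W_i^1,h_i)$.

From now on take $\delta=0$ and $\omega=1$, so that $h''=h$ and $\varsigma=\sigma$. By (21), the empirical moments converge as well. Also $E[H_q(h_i)\mid Z]=\sigma^qH_q(Z)$ for $Z=\sigma h_i+\sqrt v\,\bar h_i$. Hence
$$T_{pq}=m_p^{(q)}(-\nu)+o(1),\qquad m_p(x)=\alpha_w^{-1}E\,\Pi(Z+x)^p.$$

For $p\ge1$ we have $m_{p+1}'=(p+1)m_p$. Gaussian integration by parts gives $m_{p+1}=xm_p+m_p'$. These imply $m_1''=m_1-xm_1'$ and $m_1'''=-xm_1''$. By (16), $m_1(-\nu)=0$ and $m_2(-\nu)=1$. The limits are thus as follows.

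| $T_{20}$ | $T_{11}$ | $T_{30}$ | $T_{21}$ | $T_{12}$ | $T_{40}$ | $T_{31}$ | $T_{22}$ | $T_{13}$ |
|---|---|---|---|---|---|---|---|---|
| $1$ | $1$ | $-\nu$ | $0$ | $\nu$ | $\nu^2+3$ | $3$ | $2$ | $\nu^2$ |

#### 3.3.2 Computing $\Gamma$

Comparing the programs at $h$ and at $0$ gives $h^Tw(h)\ge h^Tw(0)$. The right side is $o_n(m)$, because $w(0)$ is independent of $h$. So $R\ge a/2$ with probability $1-o_n(1)$, and the complementary event contributes $o_n(1)$ to $E\Gamma$.

When $R\ge a/2$, the expressions in (27) have Gaussian decay in $l$. Then $|\Gamma|$ is bounded by a polynomial in the $|T_{pq}|$ that does not depend on $l_0$. By (21), we may pass to the limit in $E\Gamma$.

In the limit $R=Q=1$ and
$$\mathcal B_1=v\nu\Big(\frac{l^2\partial}2-\frac{\partial^3}6\Big),\qquad\mathcal B_2=v\Big(\frac{\nu^2+3}{24}\partial^4-\frac{l\partial^3}2+\frac{l^2\partial^2}2-\frac{\nu^2l^3\partial}6\Big).$$
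By (27), a term $l^q\partial^p$ with $p\ge2$ integrates to $E[Z^qH_{p-2}(Z)]$, and $l^3\partial$ integrates to $3/4$. Therefore
$$E\Gamma=v\Big(-\frac12+\frac12-\frac{\nu^2}8\Big)+\frac{v^2\nu^2}2\Big(\frac34-\frac13\Big)+o(1)=\frac{\nu^2v(5v-3)}{24}+o(1).$$
The gain comes from the squared third cumulant of the entries and the loss from the fourth. The weights $5$ and $3$ are those of the classical Bartlett correction [20].

#### 3.3.3 Minimizing over $a$

Sum (28) over the $m$ rows and use the variance bound in (21). For $a\in\mathcal I$,
$$\Psi(X,a)=\Psi(M_G,a)+\frac{\nu^2v^2(5v-3)}{24d}+o(1/d)+o_n(1), \tag{29}$$
where the $o(1/d)$ term is deterministic and uniform in $a$.

Suppose that $c<\nu^2v^2(5v-3)/12$, and fix a large $d$. By (24) and (29), there is $c_2>0$ such that $\Psi(X,a)\ge c_2/d-o_n(1)$ for each $a\in\mathcal I$. By (19), $\Psi$ is $C$-Lipschitz on $\mathcal I$ with probability tending to one. A finite grid then shows that $\min_{\mathcal I}\Psi(X,\cdot)>0$ with probability tending to one.

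Finally, (24) and (29) show that $\Psi(X,\cdot)$ is at least $c_1d^{-1/2}-C/d$ at the endpoints of $\mathcal I$, and at most $C/d$ at its center, up to $o_n(1)$. By convexity, its infimum over all $a>0$ is attained in $\mathcal I$. Combining this with (18) gives the following theorem.

**Theorem 4** (Improving the PT curves at every point with more zeros than ones). *Let $n_0/n\to\pi_0$ and $n_1/n\to\pi_1$, with $0\le\pi_1<\pi_0<1$. Let $\alpha_w$ and $\nu>0$ be the minimum and the minimizer in (15). Fix $v\in(3/5,1)$ and*
$$0<c<\frac{\nu^2v^2(5v-3)}{12}.$$
*There is $d_0$ such that, for every fixed $d\ge d_0$, the i.i.d. matrices (17) with $m/n\to\alpha_w(1-c/d)$ satisfy $p_{err}\to0$.*

Taking $v$ close to $1$ allows any $c<\nu^2/6$.

### 3.4 Equal proportions of zeros and ones

Let $\pi_0=\pi_1>0$, so that $\alpha_w=1-\pi_0$. Here the classical count of orthants rules out any improvement; compare [19].

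Put $N=n_0+n_1$ and keep the fractional components of $\tilde x$ fixed. The columns are exchangeable. So $p_{cor}$ is the expected fraction of the $\binom N{n_1}=2^{N-o(n)}$ arrangements of zeros and ones that (1) recovers.

Let $V\subset\mathbb R^N$ be the projection of $\{w:Aw=0,\ \mathbf 1^Tw=0\}$ onto the non-fractional coordinates. If some arrangement is recovered, this projection is injective by (2). Then $\dim V^\perp\le m-n_f+1$.

For each recovered arrangement, $V$ meets the corresponding closed orthant only at zero. By separation, $V^\perp$ meets the open orthant. A subspace of dimension $r$ meets at most $2\sum_{i<r}\binom{N-1}i$ open orthants [18]. If $m/n\to\alpha<\alpha_w$, then $(m-n_f)/N$ has a limit below $1/2$, so this count is exponentially smaller than $2^N$.

**Theorem 5** (No improvement at balanced points). *Suppose that $n_0/n$ and $n_1/n$ have the same positive limit and that $m/n\to\alpha<\alpha_w$. Then $p_{cor}\to0$ for every sequence of entry laws.*

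## 4 Conclusion

We studied how much the binary and the box $\ell_1$ can gain from the choice of an i.i.d. entry law. When $s$ and $n/s$ are large, the best possible saving over the Gaussian law is asymptotically the factor $2\kappa_*\in(7/3,3]$, and symmetric laws save nothing to leading order. In the linear regime with at least as large a proportion of zeros as of ones, the Gaussian curves can be improved exactly when the two proportions differ.

Some questions remain open. We do not have a closed form for $\kappa_*$. The gain in Theorem 4 is small, its $d_0$ is not explicit, and the best law at a fixed proportion of nonzeros is not determined. We also do not know whether the Gaussian law stays optimal among symmetric laws along the whole PT curve.
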